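# Concentration, fragmentation and corridors: the role of the time horizon in the optimal control of the logistic-diffusive equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shape of the time-independent resource distributions $m$, with $0\le m\le1$ and $\int m=m_0$, that maximise the final population $\int u(T,\cdot)$ for $\partial_tu-\mu\Delta u=u(m-u)$. The equation is set in the $d$-dimensional torus, with constant initial density $\varepsilon\in(0,1)$. We prove that, in the limit $\mu\to0$, the time horizon drives a phase transition. For $T<T_-$, maximisers converge along subsequences to isoperimetric sets. For $T\ge T_+$, their total variation is at least $c/\sqrt\mu$. With $L=\log(1/\varepsilon)$, both thresholds equal $L+\frac12\log L+O(\log\log L)$ as $\varepsilon\to0$.

We also find a second transition, again letting first $\mu$ and then $\varepsilon$ tend to $0$. The time needed to reach a given population strictly between $m_0$ and the stationary optimum exceeds $L$ by a delay of exact order $L^{1/3}$ if $d=1$, and $(\log L)^{d/(d-1)}$ if $d\ge2$. The latter order is attained by hierarchical networks of corridors.

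## 1 Introduction

### 1.1 Scope of the paper, informal presentation of the results

Should a limited resource be placed in one large patch or in many small ones? For the logistic-diffusive equation, the two classical criteria give opposite answers. Concentration is best for the growth rate of a small population [4]. Fragmentation is best for the size of the equilibrium population when the diffusivity is small [20].

The parabolic problem with a time-independent resource contains both mechanisms, since a small population first grows and then saturates. Mazari [15] proved that, in the one-dimensional torus, its optimal controls are characteristic functions of sets. He asked whether these sets are concentrated or fragmented, and how to quantify this [15, §3.2.4].

We answer this question in every dimension for small diffusivities, constant initial data and the population at the final time. Optimal sets are asymptotically isoperimetric for short horizons, and they fragment for long ones. For small initial densities we locate the transition to second order.

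We then determine how long it takes for fragmentation to bring a substantial gain. The order of this delay depends on the dimension, because for $d\ge2$ thin corridors can carry the population from large patches to small ones.

### 1.2 Main model and results

#### 1.2.1 The parabolic equation

**Admissible controls.** Let $d\ge1$, $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $m_0\in(0,1)$. We identify functions on $\mathbb T$ with periodic functions, and set
$$\mathcal M=\Big\{m\in L^\infty(\mathbb T):\ 0\le m\le1,\ \int_{\mathbb T}m=m_0\Big\}.$$

**Optimisation problem.** Given $\mu,T>0$ and $\varepsilon\in(0,1)$, let $u_{m,\mu}$ solve
$$\partial_tu-\mu\Delta u=u(m-u),\qquad u(0,\cdot)=\varepsilon. \tag{1.1}$$
We consider
$$\max_{m\in\mathcal M}J_\mu(m),\qquad J_\mu(m)=\int_{\mathbb T}u_{m,\mu}(T,\cdot). \tag{P}$$
Maximisers exist by the direct method. Throughout, $L=\log(1/\varepsilon)$.

**Reference values.** The solutions for $m\equiv0$ and $m\equiv1$ are
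$$a(t)=\frac{\varepsilon}{1+\varepsilon t},\qquad b(t)=\frac{\varepsilon e^t}{1+\varepsilon(e^t-1)}.$$
Without diffusion, every set of volume $m_0$ yields the population
$$P_{\rm seg}=(1-m_0)a(T)+m_0b(T).$$
The best population achievable with diffusion is
$$P(\varepsilon,T)=\sup_{\mu>0}\max_{\mathcal M}J_\mu=\lim_{\mu\to0}\max_{\mathcal M}J_\mu, \tag{1.2}$$
where the second equality follows from Lemma 5 below.

Let $\Theta_{m,\mu}$ be the positive steady state of the equation. The stationary optimum is
$$P_\infty=P_\infty(m_0)=\sup_{\mu>0}\sup_{m\in\mathcal M}\int_{\mathbb T}\Theta_{m,\mu}.$$
Lou's identity $\int\Theta_{m,\mu}=m_0+\mu\int|\nabla\log\Theta_{m,\mu}|^2$, see [13], shows that $P_\infty>m_0$.

Finally, $I(m_0)$ is the least perimeter of a subset of $\mathbb T$ of volume $m_0$. The sets that attain it are called isoperimetric.

#### 1.2.2 Main results

**Theorem 1 (Concentration).** *For every $\varepsilon\in(0,1)$ there is $T_-(\varepsilon)>0$, independent of $d$ and $m_0$, such that the following holds for $0<T<T_-(\varepsilon)$.*

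1. *$J_\mu(m)\le P_{\rm seg}$ for all $\mu>0$ and $m\in\mathcal M$.*
2. *There is $\sigma=\sigma(d,\varepsilon,T)>0$ such that, as $\mu\to0$,*
$$\max_{\mathcal M}J_\mu=P_{\rm seg}-\sigma I(m_0)\sqrt\mu+o(\sqrt\mu).$$
3. *Every sequence of maximisers with $\mu\to0$ has a subsequence converging in $L^1$ to the characteristic function of an isoperimetric set.*

*Moreover, $T_-(\varepsilon)\ge L+\frac12\log L-1$ for small $\varepsilon$.*

**Theorem 2 (Fragmentation).** *There is a universal constant $M_*>1$ with the following property. For $\varepsilon\in(0,1)$, let $T_+(\varepsilon)$ be the positive solution of*
$$\varepsilon e^{T}=M_*\sqrt{T+4}\,\log(T+4).$$
*If $T\ge T_+(\varepsilon)$, then $P(\varepsilon,T)>P_{\rm seg}$, and no sequence of maximisers with $\mu\to0$ converges in $L^1$. Furthermore, there is $c=c(d,m_0,\varepsilon,T)>0$ such that, for small $\mu$, every maximiser has total variation at least $c/\sqrt\mu$.*

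In particular, as $\varepsilon\to0$,
$$L+\tfrac12\log L-1\ \le\ T_-\ \le\ T_+\ =\ L+\tfrac12\log L+\log\log L+O(1).$$

At the time $T_+$, the optimal population is still $m_0+o(1)$. The next theorem says when it rises to $P_\infty$. Define
$$w_1(L)=L^{1/3},\qquad w_d(L)=(\log L)^{\frac d{d-1}}\quad(d\ge2).$$

**Theorem 3 (Reaching the stationary optimum).** *One has $P(\varepsilon,T)\le(1+\varepsilon/m_0)P_\infty$ for all $\varepsilon\in(0,1)$ and $T>0$. For every $p\in(m_0,P_\infty)$ there are $c,C,\varepsilon_0>0$, depending on $d,m_0,p$, such that for $\varepsilon<\varepsilon_0$,*
$$P(\varepsilon,T)<p\ \text{ if }\ T\le L+c\,w_d(L),\qquad P(\varepsilon,T)>p\ \text{ if }\ T\ge L+C\,w_d(L).$$

A control that achieves such a gain quickly must have structure on many scales.

**Theorem 4 (Patches at all intermediate scales).** *For $\eta\in(0,1)$ there is $C=C(d,\eta)$ with the following property. Let $T=L+s$ with $s\ge1$. Let $\mu>0$ and $m\in\mathcal M$ satisfy $J_\mu(m)\ge m_0+2\eta$. Then there is a set $X\subset\{m\le1-\eta\}$ of volume at least $\eta$ such that, whenever*
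$$x\in X\qquad\text{and}\qquad\sqrt\mu\le r\le C^{-1}\sqrt{\mu L/s},$$
*the mean of $m$ is at least $1-\eta$ on some ball of radius $r$ centred within distance $Csr$ of $x$.*

**Some remarks on the results.** Suppose that $d\ge2$, that $m_0+2\eta<P_\infty$ and that $s$ is a large multiple of $w_d(L)$. By Theorem 3, Theorem 4 applies to all maximisers once $\varepsilon$, and then $\mu$, are small. The ratio $r/\sqrt\mu$ ranges from $1$ to $L^{1/2-o(1)}$, whereas the factor $Cs$ is only a power of $\log L$.

We do not decide what happens for $T_-\le T<T_+$. The corridor networks of Section 4.4 attain the optimal order of the delay, but we do not claim that they are exact maximisers.

### 1.3 Comments on the proofs

Diffusion lowers the population where $m=1$ and raises it where $m=0$. Theorem 1 rests on a comparison between this loss and this gain that is valid for all controls. We bound both in terms of one function,
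$$\gamma(t)=\big(m,e^{-tH}(1-m)\big),\qquad H=-\Delta+1-m.$$
Since $m$ does not depend on time, the spectral theorem applies, and it shows that $\gamma(t)/t$ is non-increasing. This fact produces the correction $\frac12\log L$. For Theorem 2, an explicit subsolution shows that a flat interface yields a net gain shortly afterwards.

The exponents in Theorem 3 can be explained informally as follows, with $\sqrt\mu$ as the unit of length. A patch of width $\ell$ saturates with a delay of order $L/\ell^2$. In dimension one, the population must then cross a distance of order $\ell$, and $L/\ell^2+\ell$ is smallest for $\ell\approx L^{1/3}$.

In higher dimensions it can instead descend through $n\approx\log L$ generations of corridors of aspect ratio $\tau$. These occupy a volume fraction of order $n\tau^{d-1}$ and cause a delay of order $n/\tau$. This gives $n^{d/(d-1)}$. The main work is to prove that no control does better.

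### 1.4 Relationship with some shape optimisation problems

For $T<T_-$, the quantity $(P_{\rm seg}-J_\mu(\mathbf 1_E))/\sqrt\mu$ behaves like a nonlocal perimeter. Theorem 1 is thus related to the limit theorem of Alberti and Bellettini [1], and we use the blow-up method of Fonseca and Müller [7]. Our energy density changes sign, which requires an additional argument.

In dimension one, the maximisers are characteristic functions by [15]. The optimal sets therefore approach a single arc if $T<T_-$, and have at least $c/\sqrt\mu$ components if $T\ge T_+$.

### 1.5 Bibliographical references and comments

**Elliptic problems.** For the equilibrium population, concentration results for large $\mu$ are proved in [17], and fragmentation for small $\mu$ in [20, 8]. The bang-bang property and the lower bound $c/\sqrt\mu$ on the total variation are in [18]. Section 3.3 follows the scheme of [20, 18]. Further information in dimension one is given in [21, 9], and the regularity of optimal sets is studied in [6]. Theorem 1 shows that the stationary conclusion for small $\mu$ is reversed before the time $T_-$.

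**Parabolic problems.** Optimality conditions and simulations for a variant of (P) appear in [5]. The bang-bang property is treated in [15] and, for time-dependent controls, in [16]. The papers [19, 2] concern the shape of the initial datum. We know of no earlier theorem on how the geometry of the maximisers of (P) depends on $T$.

**Porosity.** Section 4.3 borrows its geometric idea from Jones and Makarov [10] and Koskela and Rohde [11], who bound the size of the boundary of a domain that is accessible by short chains of balls. The use of a Marcinkiewicz integral for this purpose comes from [10]. We prove the version we need in full.

## 2 Proof of Theorem 1

We first remove $\mu$ by scaling. For measurable $m:\mathbb R^d\to[0,1]$, let $u_m$ be the bounded solution of (1.1) with $\mu=1$. Put
$$N=\mu^{-1/2},\qquad\mathbb T_N=\mathbb R^d/N\mathbb Z^d,\qquad m^N(x)=m(x/N).$$
We write $\langle f\rangle$ for the mean of a periodic function and $\langle f\rangle_B$ for the mean over a set $B$. Then $J_\mu(m)=\langle u_{m^N}(T)\rangle$.

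We use the notation
$$W=1-m,\qquad H=-\Delta+W,\qquad S(t,\cdot)=e^{-tH}1.$$
The function $S$ takes values in $(0,1]$ and is non-increasing in $t$. Let $K$ be the kernel of $\int_0^Te^te^{t\Delta}dt$. It is radial, bounded below by a positive constant on the unit ball, and satisfies
$$\int_{|z|\ge r}K\le Ce^{-r}\qquad(r\ge0). \tag{2.1}$$
In this section, constants may depend on $d,\varepsilon,T$. The following elementary lemma is proved in Appendix A.

**Lemma 5.** *For $m,m':\mathbb R^d\to[0,1]$,*
$$a\le u_m\le b<1,\qquad bS\le u_m\le\varepsilon e^tS, \tag{2.2}$$
$$|u_m(T)-u_{m'}(T)|\le K*|m-m'|. \tag{2.3}$$
*If $m$ is $N_0\mathbb Z^d$-periodic with mean $m_0$, then $\liminf_{\mu\to0}\max_{\mathcal M}J_\mu\ge\langle u_m(T)\rangle$.*

Define
$$\mathcal E[m]=Wa(T)+mb(T)-u_m(T)=m\,(b-u_m)(T)-W\,(u_m-a)(T),$$
$$\mathcal Q[m]=m\,(K*W)+W\,(K*m).$$
We have $\mathcal E[0]=\mathcal E[1]=0$, and (2.3) gives
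$$|\mathcal E[m]|\le\mathcal Q[m],\qquad|\mathcal E[m]-\mathcal E[m']|\le|m-m'|+K*|m-m'|. \tag{2.4}$$
For $m\in\mathcal M$, set
$$\mathcal F_N(m)=N\langle\mathcal E[m^N]\rangle=\frac{P_{\rm seg}-J_\mu(m)}{\sqrt\mu},\qquad\mathcal G_N(m)=N\langle\mathcal Q[m^N]\rangle.$$
Problem (P) amounts to minimising $\mathcal F_N$.

### 2.1 Lower estimate on the net loss

**Lemma 6.** *For $m:\mathbb T_N\to[0,1]$, let $\gamma(t)=(m,e^{-tH}W)_{L^2(\mathbb T_N)}$. Then $\gamma\ge0$, and $\gamma(t)/t$ is non-increasing.*

*Proof.* The semigroup preserves positivity, so $\gamma\ge0$. Let $\nu$ be the spectral measure of the non-negative operator $H$ associated with the function $1$. Since $W=H1$ and $m=(1-H)1$,
$$\gamma(t)=\int_{[0,\infty)}\lambda(1-\lambda)e^{-t\lambda}\,d\nu(\lambda).$$
We insert the identity
$$e^{-t\lambda}=e^{-t}+t(1-\lambda)\int_0^1e^{-t(r\lambda+1-r)}dr$$
and obtain
$$\frac{\gamma(t)}t=\frac{e^{-t}}t\gamma(0)+\int_{[0,\infty)}\lambda(1-\lambda)^2\int_0^1e^{-t(r\lambda+1-r)}\,dr\,d\nu(\lambda).$$
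Both terms are non-increasing in $t$. ∎

For $t\in[0,T]$, introduce the weights
$$\omega_1(t)=b(T)\exp\Big(-\int_{T-t}^Tb\Big),\qquad\omega_0(t)=a(T)\exp\Big(t-\int_{T-t}^Ta\Big),$$
and define
$$k(T)=\frac{\int_0^Tt\,\omega_0(t)\,dt}{\int_0^Tt\,\omega_1(t)\,dt},\qquad T_-=\sup\{T'\ge0:\ k<1\text{ on }(0,T')\}.$$

**Proposition 7.** *If $0<T<T_-$, there is $c>0$ such that $\langle\mathcal E[m]\rangle\ge c\langle\mathcal Q[m]\rangle$ for all $N>0$ and all $m:\mathbb T_N\to[0,1]$.*

*Proof.* Let $u=u_m$. The non-negative functions $z=b-u$ and $y=u-a$ vanish at $t=0$ and satisfy
$$(\partial_t+H)z=bW+(1-b-u)z\ge bW+(1-2b)z,$$
$$(\partial_t+H)y=am+(1-a-u)y\le am+(1-2a)y.$$
Since $b'/b=1-b$ and $a'/a=-a$, Duhamel's formula gives
$$z(T)\ge\int_0^T\omega_1(t)e^{-tH}W\,dt,\qquad y(T)\le\int_0^T\omega_0(t)e^{-tH}m\,dt.$$
As $H$ is self-adjoint,
$$\int_{\mathbb T_N}\mathcal E[m]=(m,z(T))-(W,y(T))\ge\int_0^T(\omega_1-\omega_0)\gamma.$$

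The logarithmic derivative of $\omega_1/\omega_0$ is $-1-(b-a)(T-t)<0$. Moreover, with $k=k(T)$, we have $\int_0^Tt(k\omega_1-\omega_0)\,dt=0$. Hence $k\omega_1-\omega_0$ changes sign exactly once, from positive to negative, at some $t_0\in(0,T)$. By Lemma 6,
$$\int_0^T(k\omega_1-\omega_0)\gamma=\int_0^Tt\,(k\omega_1-\omega_0)\Big(\frac{\gamma(t)}t-\frac{\gamma(t_0)}{t_0}\Big)dt\ge0.$$
It follows that $\int_{\mathbb T_N}\mathcal E[m]\ge(1-k)\int_0^T\omega_1\gamma$.

Finally, $W\le1$ implies $\gamma(t)\ge e^{-t}(m,e^{t\Delta}W)$. Therefore $\int_{\mathbb T_N}\mathcal Q[m]\le2e^{2T}\int_0^T\gamma$, which concludes the proof. ∎

This proves item 1 of Theorem 1.

### 2.2 Estimate of $T_-$

Fix $\varepsilon$ and let $T\to0$. Uniformly for $t\in[0,T]$,
$$\omega_0=\varepsilon+O(T),\qquad\frac{\omega_1}{\omega_0}=\exp\Big(T-t-\int_0^T(b-a)-\int_{T-t}^T(b-a)\Big)=1+T-t+O(T^2).$$
Thus $\int_0^Tt(\omega_1-\omega_0)\,dt=\varepsilon T^3/6+O(T^4)$, and $T_->0$.

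For general $T$, let $\rho=\exp\int_0^Tb=1+\varepsilon(e^T-1)$. Then $\omega_1\ge\varepsilon e^T/\rho^2$ and $\omega_0\le\varepsilon e^t$, so that
$$k(T)\le\rho^2\,\frac{2(T-1+e^{-T})}{T^2}\le\frac{\rho^2}{1+T/3}.$$
The last inequality says that $T^2-4T+6-2(3+T)e^{-T}\ge0$. This function and its derivative vanish at $0$, and its second derivative is $2-2(1+T)e^{-T}\ge0$.

Consequently, $k(T)<1$ whenever
$$1+\varepsilon(e^T-1)<\sqrt{1+T/3}.$$
For small $\varepsilon$, this holds at $T=L+\frac12\log L-1$, because $e>\sqrt3$. The left side is convex, the right side is concave, and they agree at $0$. The inequality therefore holds at all earlier positive times. This proves the stated bound on $T_-$.

### 2.3 Compactness

We use standard facts on sets of finite perimeter, for which we refer to [3, 14].

**Lemma 8.** *Let $m_N\in\mathcal M$, with $N\to\infty$ and $\mathcal G_N(m_N)$ bounded. Then a subsequence converges in $L^1$ to some $\mathbf 1_E$ with $\operatorname{Per}(E)\le C\liminf\mathcal G_N(m_N)$.*

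*Proof.* For $\alpha,\alpha'\in[0,1]$, the quantity $\beta(\alpha,\alpha')=\alpha(1-\alpha')+\alpha'(1-\alpha)$ dominates both $|\alpha-\alpha'|$ and $\alpha(1-\alpha)$. We have
$$\mathcal G_N(m)=N\int_{\mathbb T}\int_{\mathbb R^d}K(z)\,\beta\big(m(x),m(x+z/N)\big)\,dz\,dx.$$
Take a mollifier $\varphi$ with $\varphi+|\nabla\varphi|\le CK$, and let $\tilde m_N$ be the mollification of $m_N$ at scale $1/N$. Then
$$\|\nabla\tilde m_N\|_{L^1}+N\|\tilde m_N-m_N\|_{L^1}+N\int_{\mathbb T}m_N(1-m_N)\le C\mathcal G_N(m_N).$$
Compactness and lower semicontinuity in $BV$ give the result. ∎

### 2.4 Construction of competitors

Let $\chi=\mathbf 1_{\{x_d>0\}}$. A *profile* is a function $g:\mathbb R^d\to[0,1]$ that equals $\chi$ for large $|x_d|$ and is $R$-periodic in $x_1,\dots,x_{d-1}$ for some $R>0$. By (2.1) and (2.4), $\mathcal E[g]$ decays exponentially in $|x_d|$. Set
$$\sigma(g)=R^{1-d}\int_{(0,R)^{d-1}\times\mathbb R}\mathcal E[g],\qquad\sigma=\inf_g\sigma(g).$$

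**Lemma 9.** *Let $T>0$ be arbitrary. For every profile $g$ and every polyhedral set $F\subset\mathbb T$ of volume $m_0$, there are $m_N\in\mathcal M$ such that $m_N\to\mathbf 1_F$ in $L^1$ and $\mathcal F_N(m_N)\to\sigma(g)\operatorname{Per}(F)$.*

*Proof.* Translate $g$ in the variable $x_d$ so that $g-\chi$ has integral zero over $(0,R)^{d-1}\times\mathbb R$. Choose $R'$ such that $g=\chi$ for $|x_d|\ge R'$, and let $h=N^{1/4}$.

Start from $\mathbf 1_{NF}$ on $\mathbb T_N$. For each face of $NF$, consider the part at distance at least $h$ from its relative boundary. In the layer of half-thickness $R'$ around this part, replace $\mathbf 1_{NF}$ by an isometric copy of $g$ with the matching orientation. For large $N$, these layers are disjoint.

The $Ch$-neighbourhood of the $(d-2)$-dimensional faces has volume $O(N^{d-2}h^2)=o(N^{d-1})$, and it is empty if $d=1$. Every other point is the centre of a ball of radius $ch$ on which the new function equals $0$, $1$ or a copy of $g$. At such a point, $\mathcal E$ differs by $O(e^{-ch})$ from $0$ or from the corresponding copy of $\mathcal E[g]$. Summing over period cells, we find that the integral of $\mathcal E$ is
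$$\sigma(g)\operatorname{Per}(F)N^{d-1}+o(N^{d-1}).$$

Complete period cells do not change the mass. The mass constraint can therefore be restored by a modification of $L^1(\mathbb T_N)$-norm $o(N^{d-1})$. By (2.4), this does not affect the limit. ∎

Assume from now on that $T<T_-$. Applying Lemma 9 to a slab, together with Proposition 7 and Lemma 8, gives a positive lower bound on $\sigma(g)$ that does not depend on $g$. Hence $\sigma>0$.

There are polyhedral sets of volume $m_0$ whose perimeter is arbitrarily close to $I(m_0)$. Lemma 9 thus also yields
$$\limsup_{N\to\infty}\min_{\mathcal M}\mathcal F_N\le\sigma I(m_0). \tag{2.5}$$

### 2.5 The matching lower bound

**Lemma 10.** *Let $m:\mathbb R^d\to[0,1]$. For every ball $B$ and every $i\in\{0,1\}$,*
$$\int_B\mathcal E[m]\ge-C\int_{\mathbb R^d}|m-i|\,e^{-\operatorname{dist}(\cdot,\partial B)}. \tag{2.6}$$
*For $Q=(-R/2,R/2)^d$,*
$$\int_Q\mathcal E[m]\ge(\sigma-Ce^{-R/2})R^{d-1}-C\int_{\mathbb R^d}|m-\chi|\,e^{-\operatorname{dist}(\cdot,\partial Q)}. \tag{2.7}$$

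*Proof.* Let $g=m$ in $B$ and $g=i$ outside $B$. Applying Proposition 7 to periodisations of $g$ with period tending to infinity, we get $\int_{\mathbb R^d}\mathcal E[g]\ge0$. By (2.4),
$$\int_{\mathbb R^d}\mathcal E[g]-\int_B\mathcal E[m]\le\int_BK*(|m-i|\mathbf 1_{B^c})+\int_{B^c}K*(|m-i|\mathbf 1_B).$$
Together with (2.1), this gives (2.6).

Next, let $g$ be the profile of period $R$ that equals $m$ in $Q$ and $\chi$ for $|x_d|>R/2$. Let $\Lambda=(-R/2,R/2)^{d-1}\times\mathbb R$. Since $\int_\Lambda\mathcal E[g]\ge\sigma R^{d-1}$, (2.4) gives
$$\begin{aligned}\sigma R^{d-1}-\int_Q\mathcal E[m]\le{}&\int_QK*(|m-\chi|\mathbf 1_{Q^c})+\int_{\Lambda\setminus Q}|\mathcal E[\chi]|\\&+\int_QK*(|g-\chi|\mathbf 1_{Q^c})+\int_{\Lambda\setminus Q}K*|g-\chi|.\end{aligned}$$
By periodicity, the last two terms add up to $\int_{Q^c}K*(|m-\chi|\mathbf 1_Q)$. Now (2.1) gives (2.7). ∎

**Proposition 11.** *If $m_N\in\mathcal M$, $m_N\to\mathbf 1_E$ in $L^1$ and $\mathcal F_N(m_N)$ is bounded, then $\liminf\mathcal F_N(m_N)\ge\sigma\operatorname{Per}(E)$.*

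*Proof.* By Proposition 7 and Lemma 8, $E$ has finite perimeter. By Proposition 7 and (2.4), the periodic signed measures
$$\lambda_N=N\,\mathcal E[m_N^N](Nx)\,dx$$
have bounded total variation on $\mathbb T$. Along a subsequence realising the lower limit, they converge weakly to a measure $\lambda$, and $\lambda(\mathbb T)=\liminf\mathcal F_N(m_N)$.

Let $D_r=\{\|x-x_0\|<r\}$, where the norm is either Euclidean or a rotated maximum norm. Then $\operatorname{dist}(x,\partial D_r)\ge\big|\|x-x_0\|-r\big|$. For $0\le r_1<r_2$ and bounded $f$,
$$\int_{r_1}^{r_2}\lambda_N(D_r)\,dr\to\int_{r_1}^{r_2}\lambda(D_r)\,dr,$$
$$\int_{r_1}^{r_2}\int_{\mathbb R^d}|m_N-f|\,Ne^{-N|\|x-x_0\|-r|}\,dx\,dr\to2\int_{D_{r_2}\setminus D_{r_1}}|\mathbf 1_E-f|.$$
The first limit holds because $\int_{r_1}^{r_2}\mathbf 1_{D_r}dr$ is continuous and compactly supported. The second follows from dominated convergence. We may therefore rescale the inequalities of Lemma 10, integrate them in $r$ and pass to the limit.

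*The singular part.* We do this for (2.6) and differentiate in $r_2$. For every centre and almost every $r$, we obtain
$$\lambda(B_r)\ge-C\min_{i\in\{0,1\}}\int_{\partial B_r}|\mathbf 1_E-i|\,d\mathcal H^{d-1}\ge-C'|D\mathbf 1_E|(B_r).$$
The last step uses the trace and Poincaré inequalities in $BV(B_r)$. Thus $\lambda+C'|D\mathbf 1_E|$ is non-negative on all open balls, and hence is a non-negative measure by the Besicovitch differentiation theorem. In particular, the part of $\lambda$ that is singular with respect to $|D\mathbf 1_E|$ is non-negative.

*The absolutely continuous part.* Let $\ell$ be the density of $\lambda$ with respect to $|D\mathbf 1_E|$. For $|D\mathbf 1_E|$-almost every $x_0$, the point $x_0$ lies on the reduced boundary of $E$ and
$$\big|\lambda-\ell(x_0)|D\mathbf 1_E|\big|(B(x_0,r))=o(r^{d-1}).$$
The equation in $\mathbb R^d$ is invariant under isometries, so we may choose coordinates in which $x_0=0$ and the blow-up of $\mathbf 1_E$ is $\chi$. For $Q_r=(-r,r)^d$, De Giorgi's theorem gives
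$$\lambda(Q_r)=(\ell(x_0)+o(1))(2r)^{d-1},\qquad\int_{Q_r}|\mathbf 1_E-\chi|=o(r^d).$$
On the other hand, (2.7) gives
$$\int_0^\rho\lambda(Q_r)\,dr\ge\sigma\int_0^\rho(2r)^{d-1}dr-C\int_{Q_\rho}|\mathbf 1_E-\chi|.$$
Letting $\rho\to0$, we get $\ell(x_0)\ge\sigma$. Hence $\lambda\ge\sigma|D\mathbf 1_E|$. ∎

*End of the proof of Theorem 1.* Let $m_N$ be maximisers, with $N\to\infty$. By (2.5), Proposition 7 and Lemma 8, a subsequence converges to some $\mathbf 1_E$ with $|E|=m_0$. Along this subsequence,
$$\sigma I(m_0)\le\sigma\operatorname{Per}(E)\le\liminf\mathcal F_N(m_N)\le\limsup\mathcal F_N(m_N)\le\sigma I(m_0).$$
Since $\sigma>0$ and the original sequence was arbitrary, items 2 and 3 follow. ∎

## 3 Proof of Theorem 2

We show that $\sigma(\chi)<0$ as soon as
$$M=\frac{\varepsilon e^T}{\sqrt{T+4}\,\log(T+4)}$$
is large. This quantity is increasing in $T$. In Sections 3.1 and 3.2, constants are universal, and $u=u_\chi$ is regarded as a function of $t$ and of one real variable $x$.

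### 3.1 An explicit subsolution

**Lemma 12.** *For $x>0$, let*
$$U(t,x)=\frac{\varepsilon e^t}{1-\varepsilon}\operatorname{erf}\Big(\frac x{2\sqrt{t+4}}\Big),\qquad\phi(x)=\frac x{\sqrt{16+x^2}}.$$
*Then $1/u\le1/U+1/\phi$ for $t\ge0$ and $x>0$.*

*Proof.* Let $v=U\phi/(U+\phi)$. This function is bounded, it vanishes at $x=0$, and $v(0,\cdot)\le\varepsilon$. It thus suffices to check that it is a subsolution for $x>0$.

Put $\delta=U_x/U-\phi'/\phi$. Since $U_t=U_{xx}+U$, a direct computation gives
$$\frac{v_t-v_{xx}-v(1-v)}{v^2}=-\frac{\phi''}{\phi^2}+\frac{2\delta^2}{U+\phi}-\frac{1-\phi}\phi\le\frac1\phi\Big(-\frac{\phi''}\phi+2\delta^2-(1-\phi)\Big).$$
We have
$$-\frac{\phi''}\phi=\frac{48}{(16+x^2)^2}\le\frac3{16+x^2},\qquad1-\phi\ge\frac{1-\phi^2}2=\frac8{16+x^2}.$$
Moreover, $e^{-y^2}\le y\operatorname{erf}'(y)/\operatorname{erf}(y)\le1$ for $y>0$. Hence $1-xU_x/U$ lies in $[0,\min(1,x^2/16)]$, and so does $1-x\phi'/\phi=x^2/(16+x^2)$. It follows that
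$$\delta^2\le\min\Big(\frac1{x^2},\frac1{16}\Big)\le\frac2{16+x^2}.$$
As $3+4<8$, $v$ is a subsolution. ∎

Now $b-u\le1/u-1/b$, $1/b=1+(1-\varepsilon)/(\varepsilon e^t)$ and $1/\phi-1\le8/x^2$. For $R\ge1$, Lemma 12 therefore gives
$$\int_R^\infty(b-u)(T,x)\,dx\le\frac8R+\frac1{\varepsilon e^T}\int_1^\infty\Big(\frac1{\operatorname{erf}(x/(2\sqrt{T+4}))}-1\Big)dx\le\frac8R+\frac CM. \tag{3.1}$$

### 3.2 The gain near the interface

Assume that $M>1$, and let $t_0=T-\log M\in[0,T]$. Then $\varepsilon e^{t_0}\ge\sqrt{t_0+4}$, so $U(t_0,x)\ge cx$ on $[0,2\pi]$. By Lemma 12, there is a universal $c_1\in(0,3/4]$ such that
$$u(t_0,x)\ge c_1\sin(x/2)\,\mathbf 1_{[0,2\pi]}(x).$$
The right side is a stationary subsolution. The solution $\underline u$ starting from it increases to a positive solution $\Theta\le1$ of $-\Theta''=\Theta(\chi-\Theta)$. Neither $\underline u$ nor $\Theta$ depends on $\varepsilon$ or $T$, and $u(T)\ge\underline u(\log M)$.

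The function $h=\Theta'/\Theta$ satisfies $h'+h^2=\Theta-\chi$, and it is not identically zero. Let $\xi$ equal $1$ on $[-R,R]$, vanish outside $[-2R,2R]$, and be affine on the two remaining intervals. Then
$$\int\xi^2(\Theta-\chi)=\int(\xi^2h^2-2\xi\xi'h)\ge\frac12\int_{-R}^Rh^2-\frac4R. \tag{3.2}$$

The function $-\mathcal E[\chi]$ equals $(u-a)(T)\ge0$ for $x<0$, and $(u-b)(T)$ for $x>0$. Since $b\le1$,
$$-\sigma(\chi)\ge\int\xi^2\big(u(T)-\chi\big)-2R\,a(T)-\int_R^\infty(b-u)(T).$$
Using (3.1), (3.2) and $a(T)\le1/T\le1/\log M$, we obtain
$$-\sigma(\chi)\ge\frac12\int_{-R}^Rh^2-\frac{12}R-\int_{-2R}^{2R}\big(\Theta-\underline u(\log M)\big)-\frac{2R}{\log M}-\frac CM.$$
Fix $R$ so that the first two terms have a positive sum. The other terms tend to $0$ as $M\to\infty$. Hence there is a universal $M_*>1$ such that $\sigma(\chi)<0$ whenever $M\ge M_*$.

### 3.3 End of the proof

Let $T\ge T_+$. Lemma 9, applied with $g=\chi$, gives $\mathcal F_N(m_N)<0$ for large $N$. Thus $P(\varepsilon,T)>P_{\rm seg}$.

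We check that slowly varying controls cannot achieve this gain, even if they take intermediate values. For the constant control $\alpha$, the final density is
$$f(\alpha)=\frac{\varepsilon e^{\alpha T}}{1+\varepsilon\psi(\alpha)},\qquad\text{where }\psi(\alpha)=\int_0^Te^{\alpha t}dt.$$
From $e^{\alpha T}-1=\alpha\psi$ and $Te^{\alpha T}-\psi=\alpha\psi'$, we get
$$\frac{f(\alpha)-f(0)}\alpha=\frac\varepsilon{1+\varepsilon T}\cdot\frac\psi{1+\varepsilon\psi}\cdot\Big(1+\varepsilon\frac{\psi'}\psi\Big).$$
This expression is increasing in $\alpha$, because $\psi$ is increasing and log-convex. Hence $f(\alpha)\le(1-\alpha)a(T)+\alpha b(T)$ on $[0,1]$.

At each point, apply (2.3) with $m'$ equal to the constant value of the control at that point. After integration, every $m\in\mathcal M$ satisfies
$$J_\mu(m)-P_{\rm seg}\le\int_{\mathbb R^d}K(z)\,\|m(\cdot+\sqrt\mu z)-m\|_{L^1(\mathbb T)}\,dz\le C(d,T)\sqrt\mu\,|Dm|(\mathbb T).$$
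For maximisers, the left side tends to $P(\varepsilon,T)-P_{\rm seg}>0$ by (1.2). This gives the bound on the total variation. The middle term tends to $0$ along any $L^1$-convergent sequence with $\mu\to0$, so no sequence of maximisers converges. ∎

## 4 Proofs of Theorems 3 and 4

We keep the rescaled variables. Unless stated otherwise, constants in this section depend only on $d$.

### 4.1 Reduction to an elliptic inequality

Let $T=L+s$ with $s\ge1$, let $m:\mathbb T_N\to[0,1]$, and set
$$\kappa=\frac sL,\qquad Z=\kappa\int_0^Le^{\kappa t}S(t,\cdot)\,dt,\qquad Y=1+Z,\qquad V=W\Big(1-\frac1Y\Big).$$
Since $S$ is non-increasing in time, $(e^s-1)S(L)\le Z\le e^s-1$. An integration by parts in $t$ gives $HZ=\kappa Y-\kappa e^sS(L)$. Hence $Y\in W^{2,q}(\mathbb T_N)$ for all $q<\infty$, and
$$1\le Y\le e^s,\qquad0\le V\le1,\qquad\Delta Y\ge(V-\kappa)Y. \tag{4.1}$$

By (2.2), $u_m(T)\le e^sS(L)\le2Z$. As $\min(1,2Z)\le3Z/(1+Z)$, we conclude that
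$$u_m(T)\le3\Big(1-\frac1Y\Big),\qquad\langle u_m(T)\rangle-\langle m\rangle\le\langle Wu_m(T)\rangle\le3\langle V\rangle. \tag{4.2}$$

**Proposition 13.** *Let $Y,V$ be as in (4.1), with $s\ge1$ and $0<\kappa\le1/2$. Then*
$$\langle V\rangle\le5s\sqrt\kappa\quad\text{if }d=1,\qquad\langle V\rangle\le C\,\frac{s^{(d-1)/d}}{\log(1/\kappa)}\quad\text{if }d\ge2.$$

Let us first see that this implies the lower bound on the delay in Theorem 3. Let $L$ be large and $1\le s\le w_d(L)$, so that $\kappa\le L^{-1/2}$. By (4.2),
$$P(\varepsilon,L+s)\le m_0+C\Big(\frac s{w_d(L)}\Big)^{\alpha_d},\qquad\alpha_1=\frac32,\quad\alpha_d=\frac{d-1}d\ \ (d\ge2).$$
The right side is less than $p$ if $s\le c\,w_d(L)$, with $c=c(d,m_0,p)$ small. For $T\le L+1$ and small $\varepsilon$, Theorem 1 gives $P(\varepsilon,T)\le P_{\rm seg}\le m_0+\varepsilon<p$.

### 4.2 Proof of Proposition 13 in dimension one

The function $h=Y'/Y$ has mean zero and satisfies $h'\ge V-\kappa-h^2$. Therefore
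$$(\arctan h)'\ge V-\kappa-\frac{2h^2}{1+h^2}\ge V-\kappa-|h|,$$
which gives $\langle V\rangle\le\kappa+2\langle h_+\rangle$.

Let $\mathcal C$ be a component of $\{h>0\}$. It is an arc at whose ends $h$ vanishes. If $h\le\sqrt\kappa$ on $\mathcal C$, then $\int_{\mathcal C}h\le\sqrt\kappa\,|\mathcal C|$.

Otherwise, $h$ descends from $\sqrt\kappa$ to $0$ within $\mathcal C$. In this range of values $h'\ge-2\kappa$, so $|\mathcal C|\ge1/(2\sqrt\kappa)$. Since $0\le\log Y\le s$, we obtain
$$\int_{\mathcal C}h\le s\le2s\sqrt\kappa\,|\mathcal C|.$$
Summing over components gives $\langle h_+\rangle\le2s\sqrt\kappa$, and the claim follows. ∎

### 4.3 Proof of Proposition 13 in higher dimensions

We need a growth estimate, which holds for all $d\ge1$ and $\kappa>0$.

**Lemma 14.** *Assume (4.1). There is $C_0=C_0(d)\ge1$ such that, for $x\in\mathbb R^d$, $r\ge1$ and $M=\max_{\overline B(x,2r)}Y$,*
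$$\Big\langle V+1-\frac YM\Big\rangle_{B(x,r)}\le C_0\Big(1-\frac{Y(x)}M+\kappa r^2\Big).$$

*Proof.* In $B(x,2r)$, the function
$$h=1-\frac YM+\frac\kappa{2d}\big(4r^2-|\cdot-x|^2\big)$$
is non-negative and satisfies $-\Delta h\ge VY/M\ge0$. The mean value inequality gives $\langle1-Y/M\rangle_{B(x,r)}\le h(x)$.

The Green function of $B(x,2r)$ with pole $x$ is at least $cr^{2-d}\ge cr^{-d}$ on $B(x,r)$. Hence $\langle VY/M\rangle_{B(x,r)}\le Ch(x)$. We conclude using $V\le VY/M+1-Y/M$. ∎

Let $d\ge2$ and $\delta=\langle V\rangle$. We may assume that $\kappa$ is small in terms of $d$ and that $\delta\ge\sqrt\kappa$, since otherwise the claim is immediate.

**Step 1: a set around which $V$ is dense.** Let $A$ be the set of points $x\in[0,N)^d$ such that $\langle V\rangle_Q>\delta/2$ for every dyadic subcube $Q$ of $[0,N)^d$ containing $x$. Its complement is a disjoint union of cubes on which the mean of $V$ is at most $\delta/2$. Hence
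$$|A|\ge\int_AV\ge\frac\delta2N^d.$$

Extend $A$ periodically. For $x\in A$ and every $r>0$, we have $\langle V\rangle_{B(x,r)}\ge c\delta$. Indeed, if $r\le2\sqrt d\,N$, the ball contains a dyadic cube of comparable size containing $x$. For larger $r$, a fixed fraction of the ball is covered by whole period cells.

Let $\varrho=1+\operatorname{dist}(\cdot,A)$, a periodic $1$-Lipschitz function. For every $z$, the ball $B(z,2\varrho(z))$ contains a ball of radius $\varrho(z)$ centred in $A$. Thus $\langle V\rangle_{B(z,2\varrho(z))}\ge c\delta$.

**Step 2: short chains leading away from $A$.** Apply Lemma 14 with $r=2\varrho(z)$. There are $c_1,c_2>0$ such that, if
$$\varrho(z)\le R:=c_1\sqrt{\delta/\kappa},$$
then some point $z'$ satisfies $|z'-z|\le4\varrho(z)$ and $Y(z')\ge e^{c_2\delta}Y(z)$. Our assumptions ensure that $R\ge\kappa^{-1/8}$.

Fix $x\in A$ and iterate from $x_0=x$. Since $1\le Y\le e^s$, the iteration stops after $n\le n_*:=s/(c_2\delta)$ steps, at a point $x_n$ with $\varrho(x_n)>R$. Put $\varrho_j=\varrho(x_j)$ and $D_j=1+|x_j-x|$. Then
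$$\varrho_j\le D_j,\qquad D_0=1,\qquad D_{j+1}\le D_j+4\varrho_j,\qquad D_n>R.$$

The intervals $[D_j,D_j+4\varrho_j]$, $j<n$, therefore cover $[1,R]$. Keep a minimal subcover, so that no point lies in three of its intervals. Integrating $dt/t$ shows that $\sum\varrho_j/D_j\ge\frac14\log R$ over this subcover.

Let $\tau=\log R/(32n_*)$, and discard the indices with $\varrho_j<4\tau D_j$. They contribute at most $4\tau n_*=\frac18\log R$. The set $\mathcal J$ of remaining indices thus satisfies
$$\sum_{j\in\mathcal J}\frac{\varrho_j}{D_j}\ge\frac18\log R. \tag{4.3}$$

**Step 3: a Marcinkiewicz integral.** Define
$$\mathcal I(x)=\int_{\{y\in\mathbb R^d:\ \varrho(y)\ge\tau|x-y|\}}\frac{dy}{\varrho(y)^{d-1}|x-y|}.$$
Since $d\ge2$, we have $\int_{|z|\le\varrho/\tau}|z|^{-1}dz=C(\varrho/\tau)^{d-1}$. Fubini's theorem and periodicity then give
$$\langle\mathcal I\rangle=C\tau^{1-d}. \tag{4.4}$$

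Let $x\in A$ and $j\in\mathcal J$. Let $e_j$ be the direction of $x_j-x$, chosen arbitrarily if $x_j=x$, and let $B_j$ be the ball of radius $\varrho_j/4$ centred at $x_j+\varrho_je_j/4$. For $y\in B_j$,
$$D_j\le1+|y-x|\le D_j+\frac{\varrho_j}2\le2D_j,\qquad\frac{\varrho_j}2\le\varrho(y)\le\frac{3\varrho_j}2.$$
By the choice of the subcover, no point lies in three of these balls. Each of them lies in the domain of integration, because $\varrho_j\ge4\tau D_j$, and contributes at least $c\varrho_j/D_j$ to the integral. By (4.3), $\mathcal I\ge c\log R$ on $A$.

Comparing with (4.4), we get
$$\delta\log R\le C\Big(\frac s{\delta\log R}\Big)^{d-1},$$
that is, $\delta\log R\le Cs^{(d-1)/d}$. Since $R\ge\kappa^{-1/8}$, Proposition 13 is proved. ∎

### 4.4 Construction of the corridors

**Proposition 15.** *Fix $\delta\in(0,1)$ and $N_0>0$. For large $L$, there is a periodic set $G$, whose period is a multiple of $N_0$ and whose density is at most $\delta$, such that every control $m\ge\mathbf 1_G$ satisfies*
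$$\inf_{\mathbb R^d}S(L,\cdot)\ge e^{-C_1w_d(L)},\qquad C_1=C_1(d,\delta,N_0).$$

*Proof.* We use the Feynman–Kac formula [12],
$$S(t,x)=\mathbb E_x\exp\Big(-\int_0^tW(X_{t'})\,dt'\Big),$$
where $X$ is the Brownian motion with generator $\Delta$.

Call a pair $(z,r)$ *safe* if $r\le1$ or $B(z,3r)\subset G$. Let $(z,r)$ be safe and $|z'-z|\le r$. By scaling, a path starting in $B(z,r)$ has probability at least $c$ to stay in $B(z,3r)$ up to time $r^2$ and to end in $B(z',r)$. Along such a path, the integral of $W$ is at most $1$. The Markov property gives
$$\inf_{B(z,r)}S(t+r^2)\ge c\inf_{B(z',r)}S(t).$$

Put $\Phi(z,r)=\sup_{B(z,r)}(-\log S(L))$, which is non-decreasing in $r$. Recall that $S$ is non-increasing in time. Using the previous inequality once, and then repeatedly with $z'=z$, we find that
$$\Phi(z,r)\le\Phi(z',r)+C,\qquad\Phi(z,r)\le C\Big(1+\frac L{r^2}\Big) \tag{4.5}$$
whenever $(z,r)$ is safe and $|z'-z|\le r$.

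*The case $d=1$.* Choose a multiple $\ell$ of $N_0$ in $[L^{1/3},2L^{1/3}]$, and let $G=\ell\mathbb Z+(-\delta\ell/2,\delta\ell/2)$. From any point, we reach $\ell\mathbb Z$ in at most $\ell$ steps with $r=1$. We then enlarge the radius to $\delta\ell/6$. By (4.5),
$$-\log S(L)\le C\Big(\ell+1+\frac L{\delta^2\ell^2}\Big)\le C_1L^{1/3}.$$

*The case $d\ge2$.* Let $n=\lceil\log_2L\rceil$ and $\ell_j=2^jN_0$. Let $\Gamma_j$ be the union of the edges of the lattice $\ell_j\mathbb Z^d$. Set
$$\tau=c\Big(\frac\delta n\Big)^{\frac1{d-1}},\qquad G=\bigcup_{j=0}^n\{x:\ \operatorname{dist}(x,\Gamma_j)<3\tau\ell_j\}.$$
The set $G$ has period $\ell_n$. Its density is at most $Cn\tau^{d-1}$, which is at most $\delta$ if $c$ is small. For large $L$, we have $\tau\ell_0\le1$ and $\tau\ell_n\ge\sqrt L$.

From any point, we reach $\ell_0\mathbb Z^d$ in at most $C/\tau$ safe steps of radius $\tau\ell_0$. From a point of $\ell_j\mathbb Z^d$, we reach $\ell_{j+1}\mathbb Z^d$ along at most $d$ edges of $\Gamma_j$. This takes at most $C/\tau$ safe steps of radius $\tau\ell_j$, after which we double the radius. At level $n$, the second inequality in (4.5) bounds $\Phi$ by a constant. Altogether,
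$$-\log S(L)\le\frac{Cn}\tau\le C_1(\log L)^{\frac d{d-1}}.\qquad\blacksquare$$

### 4.5 End of the proof of Theorem 3

For $0<\alpha\le1$, we have $\Theta_{\alpha m,\alpha\mu}=\alpha\Theta_{m,\mu}$. Hence
$$P_\infty(\alpha m_0)\ge\alpha P_\infty(m_0). \tag{4.6}$$

**The uniform upper bound.** Given $m\in\mathcal M$, let $m'=\varepsilon+(1-\varepsilon)m$. Its mean $m_0'$ lies in $[m_0,m_0+\varepsilon]$. Since $m'\ge m$ and $\Theta_{m',\mu}\ge\varepsilon$, the comparison principle gives $u_{m,\mu}\le\Theta_{m',\mu}$. By (4.6),
$$P(\varepsilon,T)\le P_\infty(m_0')\le\Big(1+\frac\varepsilon{m_0}\Big)P_\infty(m_0).$$

**The upper bound on the delay.** Let $p\in(m_0,P_\infty)$. By (4.6), there are $\delta,N_0>0$ and a control $m^0:\mathbb T_{N_0}\to[0,1]$ of mean $m_0-\delta$ whose steady state $\Theta$ satisfies $\langle\Theta\rangle>p$. These objects do not depend on $\varepsilon$. Let $\theta=\min\Theta>0$.

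Take $G$ from Proposition 15, and choose a periodic control $m\ge\max(m^0,\mathbf 1_G)$ of mean $m_0$. Since $b(L)\ge\frac12$, (2.2) gives $u_m(L)\ge\frac12e^{-C_1w_d(L)}$.

Let $y$ solve $y'=\theta y(1-y)$ with $y(0)=\frac12e^{-C_1w_d(L)}$. Then
$$(\partial_t-\Delta)(y\Theta)-y\Theta(m-y\Theta)\le y'\Theta-y(1-y)\Theta^2\le0.$$
As $\Theta\le1$, the comparison principle yields
$$u_m(L+s)\ge y(s)\Theta\ge\big(1-2e^{C_1w_d(L)-\theta s}\big)\Theta.$$
If $s\ge2C_1w_d(L)/\theta$ and $L$ is large, the mean of the right side exceeds $p$. Together with Section 4.1, this proves Theorem 3. ∎

### 4.6 Proof of Theorem 4

In rescaled variables, the assumption and (4.2) give $\langle Wu_m(T)\rangle\ge2\eta$. Hence the set $X=\{Wu_m(T)\ge\eta\}$ has density at least $\eta$. For $x\in X$, we have $m(x)\le1-\eta$ and, by (4.2), $1-1/Y(x)\ge\eta/3$.

Let $\zeta=\eta^2/(6C_0)$ and $1\le r\le\sqrt{\zeta/\kappa}$. Start from $z=x$, and write $M=\max_{\overline B(z,2r)}Y$. As long as $1-Y(z)/M>\zeta$, move $z$ to a point where this maximum is attained. Each move multiplies $Y(z)$ by at least $e^\zeta$. The process therefore stops after at most $s/\zeta$ moves, within distance $2sr/\zeta$ of $x$.

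At the final point, $M\ge Y(x)$. On $B(z,r)$ we thus have
$$\frac\eta3W\le W\Big(1-\frac1M\Big)=V+\frac WY\Big(1-\frac YM\Big)\le V+1-\frac YM.$$
By Lemma 14, the mean of the right side over $B(z,r)$ is at most $2C_0\zeta=\eta^2/3$. Hence $\langle W\rangle_{B(z,r)}\le\eta$, and scaling back proves the theorem. ∎

## 5 Conclusion

### 5.1 Possible generalisations

The proof of item 1 of Theorem 1 uses only that the diffusion semigroup is self-adjoint and preserves positivity and constants. That inequality therefore also holds, for the mean population, in a bounded smooth domain with Neumann conditions. Identifying the limit shape there would require an analysis at the boundary, which we have not carried out.

By comparison, the orders $w_d(L)$ in Theorem 3 are unchanged for initial data lying between two fixed positive multiples of $\varepsilon$. Theorem 1 does use that the initial datum is constant, since otherwise the location of the resource already matters without diffusion.

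### 5.2 Some open questions

We do not know whether a single critical time separates concentration from fragmentation. Such a time would lie in $[T_-,T_+]$, an interval of length at most $\log\log L+O(1)$.

The convergence in Theorem 1 is in $L^1$, which leaves room for components of vanishing volume. It remains to decide whether the optimal sets are exactly connected for small $\mu$ when $T<T_-$.

Finally, Theorem 3 suggests that $P(\varepsilon,L+\lambda w_d(L))$ has a limit as $\varepsilon\to0$, for each $\lambda>0$. For $d\ge2$, computing this limit would presumably require finding the optimal corridor network.

## A Study of the parabolic model: proof of Lemma 5

Comparison with the controls $0$ and $1$ gives $a\le u_m\le b$. The equation reads $(\partial_t+H)u_m=(1-u_m)u_m$, and $1-b\le1-u_m\le1$. Since $b(t)=\varepsilon\exp\int_0^t(1-b)$, a second comparison gives $bS\le u_m\le\varepsilon e^tS$.

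The difference $z=u_m-u_{m'}$ solves
$$\partial_tz-\Delta z=(m-u_m-u_{m'})z+(m-m')u_{m'},\qquad z(0,\cdot)=0.$$
The coefficient of $z$ is at most $1$, and $0\le u_{m'}\le1$. Duhamel's formula gives (2.3).

Finally, let $m$ be $N_0\mathbb Z^d$-periodic with mean $m_0$. For large $N$, let $Q=[0,N_0\lfloor N/N_0\rfloor)^d$. Define $m'$ on $\mathbb T_N$ by $m'=m$ in $Q$ and $m'=m_0$ elsewhere, so that $\langle m'\rangle=m_0$. By (2.1) and (2.3),
$$|u_m(T)-u_{m'}(T)|\le Ce^{-\operatorname{dist}(\cdot,\partial Q)}\quad\text{in }Q.$$
The complement of $Q$ has relative volume $O(1/N)$. Hence $\langle u_{m'}(T)\rangle=\langle u_m(T)\rangle+O(1/N)$, which proves the last assertion. Taking the supremum over $m$ and $N_0$ gives (1.2). ∎
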